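\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algorithmic}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{prob}[theorem]{Problem}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bw}{\bm{w}}
\newcommand{\be}{\bm{e}}
\newcommand{\bd}{\bm{d}}
\newcommand{\bo}{\bm{\omega}}
\newcommand{\ual}{\underline{\alpha}}
\newcommand{\oal}{\overline{\alpha}}

\begin{document}

\begin{center}
\large{\bf Stochastic Gradient Descent using Armijo Line Search Needs No Maximum Learning Rate, No Variance Bound, and No Global Smoothness}
\end{center}
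\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\begin{minipage}{14cm}
{\bf Abstract:}
Gradient descent with an Armijo line search accepts arbitrarily large learning rates and needs only local smoothness. The nonconvex analyses of its stochastic version, which tests the step on the batch that produced it, require a maximum learning rate, a condition on the gradient noise, and global smoothness. We remove all three requirements for the warm-started search used in practice. For locally smooth losses that are bounded below, it reaches an $\epsilon$--stationary point, with any fixed confidence, in $O(L\Delta/\epsilon^2)$ steps after a warm-up. Here $\Delta$ is the initial loss and $L$ is a smoothness constant on a ball of radius $O(\Delta/\epsilon)$. The required batch size depends neither on the dimension nor on the initial learning rate. Under interpolation and the Polyak--{\L}ojasiewicz condition with constant $\mu$, a fixed batch size of order $L/\mu$ gives the linear rate of gradient descent for every Armijo parameter, and this order is necessary. We also determine, up to constants, the worst-case critical batch size of the algorithm itself. If the gradient variance is at most $\sigma^2\le L\Delta$ and the trial rate grows by a fixed factor, it is $\sigma\sqrt{L\Delta}/\epsilon^2$. It falls to the familiar $\sigma^2/\epsilon^2$ when the trial rate starts at a moderate value and grows slowly.
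\end{minipage}
\end{center}

\section{Introduction}
\subsection{Background}
Stochastic gradient descent (SGD) has two main hyperparameters, the learning rate and the batch size $b$. Vaswani et al.\ \cite{vas} proposed choosing the first by applying the Armijo rule \cite{armijo,nw} to the loss of the current mini-batch. In their experiments the search is \emph{warm-started}: it begins slightly above the rate accepted at the previous step. The second is usually judged by the number of steps $K$ needed for training and by the stochastic first-order oracle (SFO) complexity $N=Kb$. Experiments show that larger batches stop paying off at a \emph{critical batch size} \cite{shallue}, which is commonly modeled by the noise-to-signal ratio of the gradient \cite{mcc}.

Tsukada and Iiduka \cite{ti} studied the two choices together. For smooth losses that are bounded below and have gradient variance at most $\sigma^2$, they gave a bound
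\begin{align}\label{old}
\min_{k<K}\E\left[\|\nabla f(\bt_k)\|^2\right]\le\frac{C'}{K}+\frac{C''\sigma^2}{b}
\end{align}
for SGD using the Armijo line search. Minimizing the resulting bound on $N$ gives a critical batch size proportional to $\sigma^2/\epsilon^2$.

\subsection{Motivation}
The purpose of a line search is to find large learning rates without knowing the smoothness constant $L$. However, (\ref{old}) requires a maximum learning rate $\oal$ below twice the reciprocal of the mean smoothness constant, whereas the experiments in \cite{ti} use $\oal=10$. The nonconvex theorem of \cite{vas} has a similar restriction and assumes strong growth. The results under the Polyak--{\L}ojasiewicz (PL) condition in \cite{vas,galli} also tie the parameters of the search to problem constants.

The best result we know is due to Wang, Shanbhag, and Xie \cite{slam1,slam2}. It permits every finite $\oal$, but its batch size grows like $(L\oal)^2\log(L\oal)\,\sigma^2/\epsilon^2$, and it assumes global smoothness and bounded variance. Step-search methods \cite{ps,jsx} are different algorithms, which resample after each rejection and need estimates of prescribed accuracy. Other variants are studied in \cite{js,zsg}.

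The difficulty is that the Armijo condition certifies a decrease of the \emph{batch} loss, along a direction computed from that same batch. A long step can fit the batch and harm all other examples. For a deep network, neither smoothness nor variance is globally bounded, so the harm has no obvious limit. We therefore ask whether the line search alone can keep SGD under control. We also ask whether the algorithm has a critical batch size, since minimizing an upper bound does not show this.

\subsection{Contribution}
\subsubsection{Convergence without a maximum learning rate}
Let $\Delta$ be the initial loss, measured as in \cite{ti} from the mean of the lower bounds of the individual losses. Theorem \ref{thm:main} shows that, with any fixed confidence,
\begin{align}\label{new}
b\gtrsim\frac{\Lambda\Delta}{\epsilon^2}
\quad\Longrightarrow\quad
\|\nabla f(\bt_k)\|\le\epsilon\ \text{ for some }k\le k_0+O\left(\frac{L\Delta}{\epsilon^2}\right).
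\end{align}
The warm-up $k_0$ vanishes unless the initial learning rate is too small. The constant $\Lambda$ is at most $L$ for globally smooth losses. For a network with squared or cross-entropy loss, it is a squared Jacobian norm. Both constants are needed only on a ball of radius $O(\Delta/\epsilon)$, so (\ref{new}) applies to networks of any depth with smooth activations. Table \ref{table} gives a comparison.

Under interpolation and the PL condition, a fixed batch size of order $L/\mu$ gives the linear rate of gradient descent (Theorem \ref{thm:pl}).

\begin{table}[ht]
\caption{Conditions for $O(\epsilon^{-2})$ steps of SGD using the Armijo line search. The first three rows bound an expected squared gradient norm. The last two bound the first time that the gradient norm is at most $\epsilon$ and, like \cite{ti}, take each loss to be bounded below. The quantity $A\le L\Delta/\epsilon^2$ is defined in (\ref{scales}).}
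\label{table}
\centering\small
\begin{tabular}{lllll}
\toprule
 & Maximum rate & Noise condition & Smoothness & Order of batch size\\
\midrule
\cite{vas} & $O(1/L)$ & strong growth & global & $1$\\
\cite{ti} & $O(1/L)$ & bounded variance & global & $\sigma^2/\epsilon^2$\\
\cite{slam2} & finite $\oal$ & bounded variance & global & $(L\oal)^2\log(L\oal)\,\sigma^2/\epsilon^2$\\
\midrule
Theorem \ref{thm:main} & none & none & local & $\Lambda\Delta/\epsilon^2$\\
Theorem \ref{thm:var} & none & bounded variance & global & $\sigma^2/\epsilon^2+\sigma\sqrt{A}/\epsilon$\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection{Steps needed for $\epsilon$--approximation}
A variance bound, when available, lowers the sufficient batch size (Theorem \ref{thm:var}). For globally smooth losses, our batch sizes are optimal up to constants whenever the search can reach rates well above $1/L$. With smaller batches, the algorithm can stall for any prescribed number of steps (Theorem \ref{thm:lower}). This happens even when interpolation, strong growth, and the PL condition all hold.

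\subsubsection{Critical batch size minimizing SFO complexity}
The two bounds locate the minimizer of the true worst-case SFO complexity (Theorem \ref{thm:cbs}). If the trial rate grows by a fixed factor, the minimizer is the geometric mean of the noise scale $\sigma^2/\epsilon^2$ and the step count $L\Delta/\epsilon^2$. With the slow growth used in \cite{vas,ti}, a batch size of order $\sigma^2/\epsilon^2$ suffices on large data sets. This justifies the prediction of \cite{ti} without its restriction on $\oal$.

\section{Mathematical Preliminaries}
\subsection{Definitions}
We write $[n]:=\{1,\ldots,n\}$, $t_+:=\max\{t,0\}$, and $\log_+t:=(\log t)_+$. The norm is Euclidean, and $\mathbb{B}(\bx,R)$ is the closed ball with center $\bx$ and radius $R$. A function is $L$--smooth on a convex set if its gradient is $L$--Lipschitz there.

The symbols $C,C_1,C_2,\ldots$ denote constants that depend \emph{only} on the parameters $c$ and $\delta$ of Algorithm \ref{algo}. A statement containing $C$ asserts that it holds for a sufficiently large such constant. We write $x\asymp y$ if $x/C\le y\le Cx$.

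\subsection{Assumptions and problem}
\begin{prob}\label{prob}
Let $f_i\colon\R^d\to\R$ $(i\in[n])$ be continuously differentiable with $f_i\ge f_{i,*}$, and put $f:=\frac1n\sum_if_i$ and $f_*:=\frac1n\sum_if_{i,*}$. Given $\epsilon,\Delta>0$ and $\bt_0$ with $f(\bt_0)-f_*\le\Delta$, find $\bt$ with $\|\nabla f(\bt)\|\le\epsilon$.
\end{prob}

Let $v(\bt)^2:=\frac1n\sum_i\|\nabla f_i(\bt)-\nabla f(\bt)\|^2$. Each result states which of the following conditions it uses, and on which closed convex set $\Omega$.
\begin{enumerate}
\item[(A1)] Every $f_i$ is $L$--smooth on $\Omega$.
\item[(A2)] $\|\nabla f_i(\bt)\|^2\le2\Lambda(f_i(\bt)-f_{i,*})$ for all $i\in[n]$ and $\bt\in\Omega$.
\item[(A3)] $v(\bt)\le\sigma$ for all $\bt\in\Omega$.
\item[(A4)] $\|\nabla f(\bt)\|^2\ge2\mu(f(\bt)-f_*)$ for all $\bt\in\Omega$.
\end{enumerate}
On $\R^d$, (A1) implies (A2) with $\Lambda=L$, because $f_i(\bt-\nabla f_i(\bt)/L)\ge f_{i,*}$. This is the usual self-bounding property \cite{sst,kr}.

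On a ball, (A1) and (A2) hold with finite constants for all twice continuously differentiable losses, if we take $f_{i,*}<\inf f_i$. For the squared and cross-entropy losses we can take $f_{i,*}=0$, with $\Lambda$ the largest squared operator norm of the Jacobian of the network output. Condition (A4) combines the PL condition with interpolation.

\subsection{Stochastic gradient descent using Armijo line search}
\subsubsection{Algorithm}
A batch $B=(\xi_1,\ldots,\xi_b)$ consists of independent uniform draws from $[n]$, and $f_B:=\frac1b\sum_jf_{\xi_j}$. Different batches are independent.

\begin{algorithm}[ht]
\caption{SGD using warm-started Armijo line search \cite{vas,ti}}
\label{algo}
\begin{algorithmic}
\REQUIRE $c,\delta\in(0,1)$, growth factor $\gamma\in[1,2]$, first trial rate $a_0>0$, batch size $b$, initial point $\bt_0$
\FOR{$k=0,1,\ldots$}
\STATE Draw $B_k$ and set $\bg_k:=\nabla f_{B_k}(\bt_k)$
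\STATE Let $\alpha_k$ be the first $\alpha$ among $a_k,\delta a_k,\delta^2a_k,\ldots$ with $f_{B_k}(\bt_k-\alpha\bg_k)\le f_{B_k}(\bt_k)-c\alpha\|\bg_k\|^2$
\STATE Set $\bt_{k+1}:=\bt_k-\alpha_k\bg_k$ and $a_{k+1}:=\gamma\alpha_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The trial rate is tested before it is first reduced. The growth factor in the experiments of \cite{ti} is $\gamma=2^{b/n}$. Define
\begin{align*}
\tau_\epsilon:=\inf\{k:\|\nabla f(\bt_k)\|\le\epsilon\},\qquad
\ual:=\frac{2\delta(1-c)}{L},\qquad
k_0:=\inf\{k\ge0:a_0\gamma^k\ge\ual\}.
\end{align*}
We assume $k_0<\infty$, that is, $\gamma>1$ or $a_0\ge\ual$. If (A1) holds on the segment from $\bt_k$ to $\bt_k-(\alpha_k/\delta)\bg_k$, then the rate $\alpha_k/\delta$ can be rejected only if it exceeds $2(1-c)/L$. As long as this is so at every step, induction gives the standard bound \cite{nw,galli,ti}
\begin{align}\label{low}
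\alpha_k\ge\min\{a_k,\ual\}\ge\min\{a_0\gamma^k,\ual\}.
\end{align}

\subsubsection{Decrease of the full loss}
The next lemma transfers the Armijo condition from the batch loss to the full loss. Its proof is in Appendix \ref{app:step}. The numbers $H$ and $\hat a$ belong to the analysis only.

\begin{lemma}\label{lem:step}
Let $f_{i,*}=0$ for all $i$, and let $H,\hat a>0$. Assume one of the following.
\begin{enumerate}
\item[{\em(i)}] {\em(A2)} holds on $\Omega$, and $V^2:=2\Lambda H$.
\item[{\em(ii)}] {\em(A1)} and {\em(A3)} hold on $\Omega=\R^d$, and $V:=\sigma$, $\Lambda:=L$.
\end{enumerate}
Consider a step of Algorithm \ref{algo} from $\bt\in\Omega$ to $\bt^+$, with trial rate $a$ and accepted rate $\alpha^+$. Suppose that $f(\bt)\le H$ and $b\|\nabla f(\bt)\|^2>v(\bt)^2$. Then there is a random variable $Z\ge0$ such that
\begin{align}\label{step}
\min\{f(\bt^+),H\}\le f(\bt)-\frac c4\alpha^+\|\nabla f(\bt)\|^2+Z
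\quad\text{whenever }\alpha^+\le\hat a\text{ and }\bt^+\in\Omega,
\end{align}
and
\begin{align}\label{nu}
\E[Z]\le\nu\min\{a,\hat a\},\qquad
\nu:=C_1\frac{V^2}{b}\left(1+\frac{\Lambda\hat a}{b}\right),\qquad C_1:=\frac{17}{c(1-\delta)}.
\end{align}
\end{lemma}

Case (i) uses no smoothness and no bound on the loss at the trial points. Its main device is to lower all the functions $\sqrt{f_i}$ by a common amount until the mean loss is at most $H$. This preserves the Armijo inequality, turns $f$ into exactly $\min\{f,H\}$, and makes the noise uniformly bounded.

We combine this device with three known ideas: the second-moment calculation for stable learning algorithms \cite{fv,bkz}, summation over the grid of possible rates \cite{slam2}, and tracking the step-size parameter together with the loss \cite{ps}. The warm start matters because the error (\ref{nu}) is proportional to $a_k=\gamma\alpha_{k-1}$, so the decrease at the previous step pays for it.

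\section{Analysis of SGD using Armijo Line Search}
\subsection{Convergence analysis of Algorithm \ref{algo}}
Our main theorem is proved in Appendix \ref{app:main}.

\begin{theorem}[Convergence under local smoothness]\label{thm:main}
Let $p\in(0,1)$, and suppose that {\em(A1)} and {\em(A2)} hold on $\mathbb{B}(\bt_0,C\Delta/(p^2\epsilon))$. If
\begin{align*}
b\ge\frac{C\Lambda\Delta}{p^2\epsilon^2},
\end{align*}
then, with probability at least $1-p$, the iterates $\bt_0,\ldots,\bt_{\tau_\epsilon}$ lie in this ball,
\begin{align}\label{concl}
\sum_{k<\tau_\epsilon}\alpha_k\|\nabla f(\bt_k)\|^2\le\frac{C\Delta}{p},
\qquad\text{and}\qquad
\tau_\epsilon\le k_0+\frac{CL\Delta}{p\epsilon^2}.
\end{align}
\end{theorem}

The radius involves neither $L$ nor $\Lambda$, so the hypothesis is not circular. The first bound in (\ref{concl}) is the inequality on which the deterministic theory of line searches rests. It shows that large accepted rates shorten the run in proportion.

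For globally smooth losses and $a_0\ge\ual$, the SFO complexity is $O(L^2\Delta^2/\epsilon^4)$. This is the order obtained in \cite{kr} for SGD with a learning rate tuned to the problem constants.

The following theorem and corollary are proved in Appendix \ref{app:pl}.

\begin{theorem}[Linear rate with a fixed batch size]\label{thm:pl}
Suppose that {\em(A1)}, {\em(A2)}, and {\em(A4)} hold on $\R^d$ and that $b\ge C\Lambda/\mu$. For every $\eta>0$, the first step $\tau$ with $f(\bt_\tau)-f_*\le\eta$ satisfies
\begin{align*}
\E[\tau]\le k_0+\frac{CL}{\mu}\left\{\log\left(1+\frac\Delta\eta\right)+\log\left(1+\frac{\Lambda a_0}{b}\right)\right\}.
\end{align*}
\end{theorem}

The batch size does not depend on $\eta$, and $c\in(0,1)$ is arbitrary. For wide networks, (A4) is known on a ball around the initial point \cite{lzb}. This local form suffices, at a polylogarithmic cost.

\begin{corollary}\label{cor}
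Let $p\in(0,1)$ and let $m\ge1$ be an integer. Suppose that {\em(A1)}, {\em(A2)}, and {\em(A4)} hold on $\mathbb{B}(\bt_0,Cp^{-2}\sqrt{\Delta/\mu})$ and that $b\ge Cm^4\Lambda/(p^2\mu)$. Then, with probability at least $1-p$, $f(\bt_k)-f_*\le2^{-m}\Delta$ for some $k\le mk_0+Cm^3L/(p\mu)$.
\end{corollary}

\subsection{Steps needed for $\epsilon$--approximation}
We now turn to globally smooth losses. We allow $\sigma\in(0,\infty]$, where $\sigma=\infty$ means that no variance bound is assumed. Put
\begin{align}\label{scales}
\begin{split}
&T:=\frac{L\Delta}{\epsilon^2},\qquad A:=\min\{T,\ La_0+(\gamma-1)T\},\\
&\bar\sigma^2:=\min\{\sigma^2,L\Delta\},\qquad
\hat b:=\frac{\bar\sigma^2}{\epsilon^2}+\frac{\bar\sigma}{\epsilon}\sqrt A.
\end{split}
\end{align}
The ratio $A/L$ is the order of the largest rate that the search can reach before time $\tau_\epsilon$. The next theorem is proved in Appendix \ref{app:main}.

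\begin{theorem}[Sufficient batch size under bounded variance]\label{thm:var}
Suppose that {\em(A1)} and {\em(A3)} hold on $\R^d$ with $\sigma^2\le L\Delta$. If $p\in(0,1)$ and $b\ge C\hat b/p$, then (\ref{concl}) holds with probability at least $1-p$.
\end{theorem}

The converse is proved in Appendix \ref{app:lower}. Its condition $A\ge C$ holds for every fixed $\gamma>1$ once $\epsilon$ is small.

\begin{theorem}[Necessary batch size]\label{thm:lower}
Suppose that $A\ge C$ and $b\le\hat b/C$. For every $K\ge1$ and $p\in(0,1)$, there is an instance of Problem \ref{prob} with $f_{i,*}=0$, satisfying {\em(A1)} and {\em(A3)} on $\R^d$, such that, with probability at least $1-p$,
\begin{align*}
\|\nabla f(\bt_k)\|>\epsilon\quad\text{and}\quad f(\bt_k)\ge\Delta/2\qquad\text{for all }k\le K.
\end{align*}
Its losses vanish at a common point. On $\R^d$, it satisfies {\em(A4)} with $\mu=\epsilon^2/(3\Delta)$ and the strong growth condition $\frac1n\sum_i\|\nabla f_i\|^2\le(1+\bar\sigma^2/\epsilon^2)\|\nabla f\|^2$.
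\end{theorem}

Taking $\sigma=\infty$ shows that the batch sizes in Theorems \ref{thm:main} and \ref{thm:pl} have the optimal order when $\Lambda=L$. Taking $\sigma$ proportional to $\epsilon$ shows that strong growth cannot replace a large batch. For fixed $\gamma>1$ and any strong growth constant above $1$, the uncapped search needs a batch size of order at least $1/\epsilon$.

\subsection{Critical batch size minimizing SFO complexity}
Fix $L,\Delta,\sigma,\epsilon$ and the parameters $c,\delta,\gamma,a_0$. Let $K(b)$ be the least $K$ such that $\Prob(\tau_\epsilon\le K)\ge9/10$ for all instances of Problem \ref{prob}, with any $n$ and $d$, that satisfy (A1) and (A3) on $\R^d$. Let $N(b):=bK(b)$. The following theorem is proved in Appendix \ref{app:cbs}.

\begin{theorem}[Critical batch size]\label{thm:cbs}
Suppose that $A\ge C$, $k_0\le T$, and $\hat b\ge1$.
\begin{enumerate}
\item[{\em(i)}] {\em[Steps]} $K(b)=\infty$ for $b\le\hat b/C$, and $K(b)\asymp T$ for $b\ge C\hat b$.
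\item[{\em(ii)}] {\em[Critical batch size]} $N$ attains its minimum. Every minimizer $b^\star$ satisfies $b^\star\asymp\hat b$ and $N(b^\star)\asymp\hat bT$.
\end{enumerate}
\end{theorem}

Let $\epsilon^2\le\sigma^2\le L\Delta$. For $\gamma=2$ we have $A=T$, and hence
\begin{align*}
b^\star\asymp\frac{\sigma\sqrt{L\Delta}}{\epsilon^2},\qquad N(b^\star)\asymp\frac{\sigma(L\Delta)^{3/2}}{\epsilon^4}.
\end{align*}
Thus the critical batch size is linear in $\sigma$, where (\ref{old}) suggests that it is quadratic.

If instead $\gamma-1\le\sigma^2/(L\Delta)$ and $La_0\le\sigma^2/\epsilon^2$, then $b^\star\asymp\sigma^2/\epsilon^2$. In this case $N(b^\star)\asymp L\Delta\sigma^2/\epsilon^4$, which is the complexity of tuned SGD \cite{gl}.

Finally, the rule $\gamma=2^{b/n}$ with $b\le n$ gives $A\le La_0+bT/n$. By Theorem \ref{thm:var}, $b\ge C\sigma^2/\epsilon^2$ then suffices whenever $n\ge T$ and $La_0\le\sigma^2/\epsilon^2$.

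\section{Conclusion}
Above an explicit batch size, SGD using the warm-started Armijo line search reaches stationarity in the same order of steps as its deterministic counterpart. It needs no maximum learning rate, variance bound, or global smoothness. For globally smooth losses we found this batch size up to constants and showed how it depends on the growth of the trial rate.

Our guarantees concern the first time that an accuracy is reached, and they do not control later iterates. The instances in the lower bound have $n$ and $d$ growing with $K$. The lower bound concerns Algorithm \ref{algo} only, and variance reduction has a smaller SFO complexity \cite{spider}.

\appendix
\section{Appendix}
Adding constants to the losses does not change Algorithm \ref{algo}, so we take $f_{i,*}=0$ throughout. The Armijo condition then implies
\begin{align}\label{polyak}
c\alpha_k\|\bg_k\|^2\le f_{B_k}(\bt_k).
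\end{align}
A finite run has finitely many outcomes, so all expectations over a finite horizon are finite.

\subsection{Proof of Lemma \ref{lem:step}}\label{app:step}
Write $G:=\|\nabla f(\bt)\|$ and $v:=v(\bt)$. In case (i), $v^2\le\frac1n\sum_i\|\nabla f_i(\bt)\|^2\le2\Lambda f(\bt)$. Hence $v\le V$ in both cases.

\paragraph{Step 1: truncated losses.}
We construct functions $F_i\colon\R^d\to\R$ with mean $F$ such that
\begin{gather}
F_i(\bt)=f_i(\bt),\qquad F_i\le f_i\ \text{ and }\ F\ge\min\{f,H\}\ \text{ on }\Omega,\label{sur1}\\
\frac1n\sum_i(F_i(\bx)-F_i(\bx'))^2\le4V^2\|\bx-\bx'\|^2\qquad(\bx,\bx'\in\R^d).\label{sur2}
\end{gather}
In case (ii), we take $F_i=f_i$ and will need only (\ref{sur1}).

In case (i), let $\Pi$ be the projection onto $\Omega$ and put $r_i:=\sqrt{f_i\circ\Pi}$. By (A2), the gradient of $\sqrt{f_i+\eta}$ has norm at most $\ell:=\sqrt{\Lambda/2}$ on $\Omega$ for every $\eta>0$. Hence $r_i$ is $\ell$--Lipschitz on $\R^d$. Define
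\begin{align*}
\lambda(\bx):=\min\Big\{\lambda\ge0:\frac1n\sum_i(r_i(\bx)-\lambda)_+^2\le H\Big\},\qquad
q_i:=(r_i-\lambda)_+,\qquad F_i:=q_i^2.
\end{align*}
By continuity in $\lambda$, we have $F=\min\{f\circ\Pi,H\}$. Since $\lambda(\bt)=0$, (\ref{sur1}) holds.

The number $\lambda(\bx)+\ell\|\bx-\bx'\|$ is feasible in the definition of $\lambda(\bx')$. Thus $\lambda$ is $\ell$--Lipschitz, $q_i$ is $\sqrt{2\Lambda}$--Lipschitz, and
\begin{align}\label{sur3}
|F_i(\bx)-F_i(\bx')|\le\sqrt{2\Lambda}\,\|\bx-\bx'\|\,(q_i(\bx)+q_i(\bx')).
\end{align}
Since $\frac1n\sum_iq_i^2\le H$ everywhere, (\ref{sur2}) follows.

In both cases, put $u_i(\bx):=(F(\bx)-F(\bt))-(F_i(\bx)-F_i(\bt))$. Then
\begin{align}\label{u}
\sum_iu_i=0,\qquad u_i(\bt)=0,\qquad\frac1n\sum_i(u_i(\bx)-u_i(\bx'))^2\le4V^2\|\bx-\bx'\|^2.
\end{align}
In case (i), the inequality follows from (\ref{sur2}), because centering reduces the second moment. In case (ii), it follows by integrating (A3) along the segment.

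\paragraph{Step 2: a fixed learning rate.}
Fix $\alpha>0$. Let $\bo_j:=\nabla f_{\xi_j}(\bt)-\nabla f(\bt)$, $\bo:=\frac1b\sum_j\bo_j$, and $\bg:=\nabla f(\bt)+\bo$. For distinct $j,l\in[b]$, put
\begin{align*}
\by:=\bt-\alpha\bg,\qquad\by_j:=\by+\frac\alpha b\bo_j,\qquad\by_{jl}:=\by+\frac\alpha b(\bo_j+\bo_l).
\end{align*}
The point $\by_j$ does not depend on $\xi_j$, and $\by_{jl}$ depends on neither $\xi_j$ nor $\xi_l$. Define
\begin{align*}
U_\alpha:=\frac1b\sum_ju_{\xi_j}(\by_j),\qquad D_\alpha:=\frac1b\sum_j|u_{\xi_j}(\by)-u_{\xi_j}(\by_j)|.
\end{align*}
If $\alpha$ satisfies the Armijo condition and $\by\in\Omega$, then (\ref{sur1}) gives
\begin{align}\label{transfer}
\min\{f(\by),H\}-f(\bt)
\le\frac1b\sum_j\big(F_{\xi_j}(\by)-F_{\xi_j}(\bt)+u_{\xi_j}(\by)\big)
\le-c\alpha\|\bg\|^2+U_\alpha+D_\alpha.
\end{align}

We first bound $U_\alpha$. By (\ref{u}),
\begin{align*}
\E[u_{\xi_j}(\by_j)^2]\le4V^2\E\|\by_j-\bt\|^2\le4V^2\alpha^2(G^2+v^2/b).
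\end{align*}
For $j\ne l$, the variable $u_{\xi_j}(\by_{jl})$ does not depend on $\xi_l$, while $u_{\xi_l}(\by_l)$ and $u_{\xi_l}(\by_{jl})$ have mean zero with respect to $\xi_l$. The same holds with $j$ and $l$ exchanged. Therefore
\begin{align*}
\E[u_{\xi_j}(\by_j)u_{\xi_l}(\by_l)]
=\E\big[(u_{\xi_j}(\by_j)-u_{\xi_j}(\by_{jl}))(u_{\xi_l}(\by_l)-u_{\xi_l}(\by_{jl}))\big]
\le\frac{4V^2\alpha^2v^2}{b^2},
\end{align*}
by the Cauchy--Schwarz inequality and (\ref{u}). Since $v^2<bG^2$,
\begin{align}\label{U}
\E[U_\alpha^2]\le4V^2\alpha^2\left(\frac{G^2}b+\frac{2v^2}{b^2}\right)\le\frac{12V^2\alpha^2G^2}{b}.
\end{align}

Next we bound $D_\alpha$. Let $d_j:=\alpha\|\bo_j\|/b$. In case (i), $F$ is $2V$--Lipschitz by (\ref{sur2}), so (\ref{sur3}) gives
\begin{align*}
|u_{\xi_j}(\by)-u_{\xi_j}(\by_j)|\le2Vd_j+2\sqrt{2\Lambda}\,d_j\,q_{\xi_j}(\by_j)+2\Lambda d_j^2,
\qquad\E[q_{\xi_j}(\by_j)^2]\le H.
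\end{align*}
In case (ii), $u_i$ is $2L$--smooth, so
\begin{align*}
|u_{\xi_j}(\by)-u_{\xi_j}(\by_j)|\le d_j\|\nabla u_{\xi_j}(\by_j)\|+Ld_j^2,
\qquad\E\|\nabla u_{\xi_j}(\by_j)\|^2\le\sigma^2.
\end{align*}
In both cases, the Cauchy--Schwarz inequality yields
\begin{align}\label{D}
\E[D_\alpha]\le\frac{4Vv\alpha}b+\frac{2\Lambda v^2\alpha^2}{b^2}.
\end{align}

\paragraph{Step 3: the accepted learning rate.}
Put
\begin{align*}
Z_\alpha:=\left(U_\alpha-\frac c4\alpha G^2\right)_++D_\alpha+\alpha\|\bo\|^2.
\end{align*}
Since $\|\bg\|^2\ge G^2/2-\|\bo\|^2$, the right side of (\ref{transfer}) is at most $-\frac c4\alpha G^2+Z_\alpha$. The inequality $(x-z)_+\le x^2/(4z)$ for $z>0$, together with (\ref{U}) and (\ref{D}), gives
\begin{align*}
\E[Z_\alpha]\le\frac{\alpha V^2}b\left(\frac{12}c+4+\frac{2\Lambda\alpha}b+1\right)
\le\frac{17\alpha V^2}{cb}\left(1+\frac{\Lambda\alpha}b\right).
\end{align*}
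Let $Z$ be the sum of $Z_\alpha$ over all $\alpha\in\{a,\delta a,\ldots\}$ with $\alpha\le\hat a$. These rates sum to at most $\min\{a,\hat a\}/(1-\delta)$, so (\ref{step}) and (\ref{nu}) hold. \qed

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:var}}\label{app:main}
Set
\begin{align*}
H:=\frac{10\Delta}p,\qquad J:=\frac{80\Delta}{cp\epsilon^2},\qquad
\hat a:=\min\{2J,\ a_0+(\gamma-1)J\},\qquad R:=\frac{40\epsilon J}p.
\end{align*}
For Theorem \ref{thm:main}, use Lemma \ref{lem:step}(i) with $\Omega=\mathbb{B}(\bt_0,R)$, and take $C$ so that the ball in the theorem contains $\mathbb{B}(\bt_0,3R/\delta)$. For Theorem \ref{thm:var}, use Lemma \ref{lem:step}(ii) and note that $L\hat a\le160A/(cp)$. In both cases, the assumption on $b$ gives
\begin{align}\label{small}
\frac{V^2}b\le\nu\le\frac{cp\epsilon^2}{160},\qquad\text{and hence}\qquad\nu\hat a\le\Delta.
\end{align}

\paragraph{Step 1: summing the decrease.}
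Fix an integer $K>k_0+J/\ual$. Call step $k$ \emph{active} if $k<K$, all earlier steps are regular, $f(\bt_k)<H$, and $\|\nabla f(\bt_k)\|>\epsilon$. Call it \emph{regular} if it is active, $\alpha_k\le\hat a$, and $\bt_{k+1}\in\Omega$. Whether step $k$ is active is determined before $B_k$ is drawn. By (\ref{small}), Lemma \ref{lem:step} applies to every active step.

Let $0,\ldots,m-1$ be the regular steps. The only other step that can be active is step $m$. Put
\begin{align*}
S:=\sum_{k<m}\alpha_k\|\nabla f(\bt_k)\|^2,\qquad Q:=\sum_{k\text{ active}}\min\{a_k,\hat a\}.
\end{align*}
Since $a_k\le2\alpha_{k-1}$, we have $Q\le\hat a+2S/\epsilon^2$. Summing (\ref{step}) over the regular steps and using (\ref{nu}) and (\ref{small}), we obtain
\begin{align*}
\E[\min\{f(\bt_m),H\}]+\frac c4\E[S]\le\Delta+\nu\E[Q]\le2\Delta+\frac c8\E[S].
\end{align*}
Therefore
\begin{align}\label{means}
\E[\min\{f(\bt_m),H\}]\le2\Delta,\qquad\E[S]\le\frac{16\Delta}c=\frac{p\epsilon^2J}5,\qquad\E[Q]\le3J.
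\end{align}

\paragraph{Step 2: exceptional events.}
Each of the following five events has probability at most $p/5$.
\begin{enumerate}
\item[(a)] $f(\bt_m)\ge H$. This follows from (\ref{means}) and Markov's inequality.
\item[(b)] $S>\epsilon^2J$. The reason is the same.
\item[(c)] Step $0$ is active and $\alpha_0>\hat a$. Here $\hat a<a_0$, so $\hat a=2J$. By (\ref{polyak}), either $\|\bg_0\|<\epsilon/2$ or $f_{B_0}(\bt_0)\ge cJ\epsilon^2/2=40\Delta/p$. These have probabilities at most $4V^2/(b\epsilon^2)\le p/40$ and $p/40$.
\item[(d)] $\sum_{k<m}\alpha_k\|\bg_k\|>R/2$. The sum is at most
\begin{align*}
\frac S\epsilon+\sum_{k\text{ active}}\min\{a_k,\hat a\}\|\bg_k-\nabla f(\bt_k)\|.
\end{align*}
Its mean is at most $\E[S]/\epsilon+\epsilon\E[Q]\le4\epsilon J=pR/10$.
\item[(e)] Some active step has $\alpha_k\le\hat a$ and $\alpha_k\|\bg_k\|>R/2$. By (\ref{polyak}), that step has $\min\{a_k,\hat a\}f_{B_k}(\bt_k)>cR^2/4$. The probability is thus at most $4H\E[Q]/(cR^2)\le3\epsilon^2J^2/(2R^2)\le p/5$.
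\end{enumerate}

\paragraph{Step 3: conclusion.}
Suppose that none of these events occurs. Then $\sum_{k<m}\alpha_k\le J$. Since $a_{k+1}\le a_k+(\gamma-1)\alpha_k$ and $a_{k+1}\le2\alpha_k$, we have $a_m\le\hat a$ if $m\ge1$.

If step $m$ were active, this bound and the exclusion of (c) would give $\alpha_m\le\hat a$. The exclusion of (d) and (e) would give $\bt_{m+1}\in\mathbb{B}(\bt_0,R)$. Step $m$ would then be regular, which is impossible. Hence it is not active.

For a regular step, the point $\bt_k-(\alpha_k/\delta)\bg_k$ lies in $\mathbb{B}(\bt_0,3R/\delta)$, so (\ref{low}) holds. Thus $(m-k_0)\ual\le J$ and $m<K$. Since also $f(\bt_m)<H$, we must have $\|\nabla f(\bt_m)\|\le\epsilon$. Therefore $\tau_\epsilon=m\le k_0+J/\ual$, and $S\le\epsilon^2J$ completes (\ref{concl}). \qed

\subsection{Proofs of Theorem \ref{thm:pl} and Corollary \ref{cor}}\label{app:pl}
With a fixed batch size, exceptional steps can recur throughout the run. The next lemma bounds their effect.

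\begin{lemma}\label{lem:tail}
Suppose that {\em(A2)} holds on $\R^d$. Consider a step from $\bt$ to $\bt^+$ with trial rate $a$, where $b\|\nabla f(\bt)\|^2>2\Lambda f(\bt)>0$. Put $s:=\Lambda a/b$. Then
\begin{align*}
\Prob\big(f(\bt^+)\ge xf(\bt)\big)\le\frac{C_2(s+s^2)}{\sqrt x}\qquad\text{for all }x\ge x_0:=\frac{64}{c^2}.
\end{align*}
\end{lemma}

\begin{proof}
Write $f=f(\bt)$ and $G=\|\nabla f(\bt)\|$. Lemma \ref{lem:step}(i) with $H=f$ and $\hat a=a$ gives $\frac c4\alpha^+G^2\le f+Z$ and $\E[Z]\le2C_1(s+s^2)f$. Hence
\begin{align*}
\Prob(\alpha^+G^2>\sqrt xf)\le\Prob\left(Z>\frac{c\sqrt x}8f\right)\le\frac{16C_1(s+s^2)}{c\sqrt x}.
\end{align*}

Now fix $\alpha\in\{a,\delta a,\ldots\}$ with $\alpha G^2\le\sqrt xf$, and put $s_\alpha:=\Lambda\alpha/b$. Use Step 2 of Appendix \ref{app:step} with $H=xf$, so that $V^2=2\Lambda xf$ and $v^2\le2\Lambda f$. If $\alpha^+=\alpha$ and $f(\bt^+)\ge xf$, then (\ref{transfer}) gives $U_\alpha+D_\alpha\ge xf/2$. By (\ref{U}) and (\ref{D}),
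\begin{align*}
\E[U_\alpha^2]\le24s_\alpha x^{3/2}f^2,\qquad\E[D_\alpha]\le(8s_\alpha\sqrt x+4s_\alpha^2)f.
\end{align*}
So the probability that $U_\alpha\ge xf/4$ or $D_\alpha\ge xf/4$ is at most $416(s_\alpha+s_\alpha^2)/\sqrt x$. Summing this geometric series over $\alpha$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pl}]
Replace every $f_i$ by $f_i+\eta$, keeping $0$ as the lower bound. Then (A2) still holds, $f\ge\eta$, and $\|\nabla f(\bt_k)\|^2\ge\mu f(\bt_k)$ for $k<\tau$. Put $M:=b\mu/\Lambda$ and $s_k:=\Lambda a_k/b$. We may assume $M\ge48/c$.

Condition on the history before a step $k<\tau$. Write
\begin{align*}
f=f(\bt_k),\quad f^+=f(\bt_{k+1}),\quad G=\|\nabla f(\bt_k)\|,\quad s=s_k,\quad t=\frac{\alpha_kG^2}f\ge\mu\alpha_k.
\end{align*}
Then $bG^2\ge M\Lambda f$, so Lemmas \ref{lem:step}(i) and \ref{lem:tail} apply. The first, with $H=x_0f$ and $\hat a=b/\Lambda$, gives a variable $Z$ with $\E[Z/f]\le4C_1x_0\min\{s,1\}$. By the second, $Y:=\log_+(f^+/H)$ satisfies
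\begin{align*}
\E[Y]\le\int_1^\infty\min\left\{1,\frac{C_2(s+s^2)}{\sqrt x}\right\}\frac{\mathrm{d}x}x.
\end{align*}
The integral is at most $4C_2s$ for $s\le1$, and at most $2+2\log_+(2C_2s^2)$ for $s>1$. Hence there is a constant $C_3$ with
\begin{align}\label{C3}
\E[Z/f+Y]+(1+\log x_0)\mathbf{1}_{\{s>1\}}\le C_3\log(1+s).
\end{align}
Assume also $M\ge32C_3/c$, and define
\begin{align*}
\Phi_k:=\log\frac{f(\bt_k)}\eta+2C_3\log(1+s_k)\ge0.
\end{align*}

If $\alpha_k\le b/\Lambda$, then (\ref{step}) and $\log x\le x-1$ give $\log(f^+/f)\le-ct/4+Z/f+Y$. Moreover, $s_{k+1}\le2t/M$. Thus
\begin{align*}
\Phi_{k+1}-\Phi_k\le-\frac c8t+\frac Zf+Y-2C_3\log(1+s).
\end{align*}
If $\alpha_k>b/\Lambda$, then $s>1$. Since $\log(1+s_{k+1})\le2\log(1+s)$,
\begin{align*}
\Phi_{k+1}-\Phi_k\le-\frac c8+(1+\log x_0)+Y+4C_3\log(1+s)-2C_3\log(1+s).
\end{align*}
By (\ref{polyak}), the second case requires $\|\bg_k\|<G/2$ or $f_{B_k}(\bt_k)\ge cMf/4$. Its probability is therefore at most $8/M+4/(cM)\le1/4$. Combining the two cases with (\ref{C3}) gives
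\begin{align*}
\E\left[\Phi_{k+1}-\Phi_k+\frac c8\min\{t,1\}\right]\le(C_3+C_3-2C_3)\log(1+s)=0.
\end{align*}

Sum over $k<\min\{\tau,K\}$, take total expectations, and let $K\to\infty$. We obtain
\begin{align*}
\E\Big[\sum_{k<\tau}\min\{\mu\alpha_k,1\}\Big]\le\frac{8\Phi_0}c.
\end{align*}
Unless $\tau=0$, conditions (A1) and (A4) force $\mu\le L$. By (\ref{low}), every term with $k\ge k_0$ is then at least $\delta(1-c)\mu/L$, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For $j=1,\ldots,m$, apply Theorem \ref{thm:main} from the current iterate and trial rate, with
\begin{align*}
\Delta_j=2^{1-j}\Delta,\qquad\epsilon_j^2=\mu\Delta_j,\qquad p_j=\frac p{2j^2}.
\end{align*}
The failure probabilities sum to less than $p$. The radii sum to at most a constant times $p^{-2}\sqrt{\Delta/\mu}$, so all the balls used lie in the given ball. A successful stage $j$ ends with $f\le\epsilon_j^2/(2\mu)=\Delta_j/2$ by (A4). It satisfies (\ref{low}) at every step, so the next warm-up lasts at most $k_0$ steps. Adding the lengths of the stages gives the claim.
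\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Each example has a private coordinate. A long step lowers the batch loss through these coordinates, so the search accepts it although $f$ hardly changes. Overfitting through many coordinates goes back to \cite{ssss}, and shaping a function around a prescribed trajectory is used in \cite{cgt,ds}.

\paragraph{Step 1: scales.}
Put $c_1:=\delta/1024$ and
\begin{gather*}
G:=4\epsilon,\qquad z_1:=\frac\Delta{4G},\qquad\beta:=\frac{c_1A}L,\qquad t_0:=\frac14\sqrt{\frac\Delta L},\\
\sigma_0:=\min\left\{G\sqrt{\frac b{1-c}},\ \frac{2Gb}{\sqrt{\delta L\beta}}\right\}.
\end{gather*}
The assumption $b\le\hat b/C$ implies $b\le2\bar\sigma^2/(C\epsilon^2)$ or $b\le2\bar\sigma\sqrt A/(C\epsilon)$. In either case, for large $C$,
\begin{align*}
\sigma_0\le\bar\sigma/8\le Lt_0/2.
\end{align*}
Since $\beta\le c_1\Delta/\epsilon^2$, we also have $\beta\sigma_0/b\le2G\sqrt{\beta/(\delta L)}\le t_0$. Define
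\begin{align*}
\phi(t):=\int_0^t\left(\sigma_0+\frac L2\min\{t',2t_0-t'\}\right)_+\mathrm{d}t'.
\end{align*}
This function is $(L/2)$--smooth, with $|\phi'|\le Lt_0$ and $|\phi|\le2Lt_0^2=\Delta/8$. On $[0,t_0]$ it equals $\sigma_0t+Lt^2/4$. For $\alpha\ge\delta\beta$, the choice of $\sigma_0$ gives $(1-c)\sigma_0^2/b+L\alpha\sigma_0^2/(4b^2)\ge G^2$. Hence every $\alpha\in[\delta\beta,\beta]$ satisfies
\begin{align}\label{accept}
\phi(\alpha\sigma_0/b)\ge c\alpha(G^2+\sigma_0^2/b).
\end{align}

\paragraph{Step 2: a reference trajectory in $\R^3$.}
Let $k_1$ be the first $k$ with $a_0\gamma^k\ge\delta\beta$. If $k_1\ne0$, then $a_0<\beta$, and the definition of $A$ gives
\begin{align}\label{beta}
\beta\le2c_1(\gamma-1)\Delta/\epsilon^2.
\end{align}
In particular, $k_1$ is finite. Let $\be_1,\be_2,\be_3$ be the standard basis, and put $a_{k+1}:=\gamma\alpha_k$, where $\alpha_k$ is defined as follows.
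\begin{itemize}
\item For $k<k_1$, put $\alpha_k:=a_k$ and $\bd_k:=\be_3$.
\item For $k\ge k_1$, let $\alpha_k$ be the first of $a_k,\delta a_k,\ldots$ that satisfies (\ref{accept}), and let $\bd_k$ alternate between $\be_1$ and $\be_2$.
\end{itemize}
A grid that starts at or above $\delta\beta$ meets $[\delta\beta,\beta]$. By induction, $\alpha_k\ge\delta\beta$ for $k\ge k_1$. Set
\begin{align*}
\bx_0:=4z_1\be_3,\qquad\bx_{k+1}:=\bx_k-G\alpha_k\bd_k.
\end{align*}
If $k_1>0$, then (\ref{beta}) gives $G\sum_{k<k_1}\alpha_k\le2G\beta/(\gamma-1)\le z_1$. So the third coordinate of every $\bx_k$ lies in $[3z_1,4z_1]$.

Let $r:=(1-\delta)\delta\beta G/4\le z_1/64$. The balls $\mathbb{B}(\bx_k,r)$ with $k_1\le k\le K$ are disjoint. They contain no $\bx_j$ with $j<k_1$, because $\alpha_{k_1-1}\ge\delta\beta/2$.

They also contain no rejected point $\bx_k-G\alpha\bd_k$ with $k\ge k_1$ and $\alpha\ge\alpha_k/\delta$. To see this, note that all coordinates are nonincreasing along the trajectory. The rejected point differs from each $\bx_j$ with $j\le k+1$ by at least $(1-\delta)\beta G$ in direction $\bd_k$. It differs from each $\bx_j$ with $j\ge k+2$ by at least $\delta\beta G$ in direction $\bd_{k+1}$.

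\paragraph{Step 3: the losses.}
Fix smooth functions $\zeta$ and $\chi$ with values in $[0,1]$. Let $\zeta=1$ on $[3,4]$ and $\zeta=0$ outside $(2,5)$. Let $\chi=1$ near $0$, $\chi=0$ on $[1,\infty)$, and $|t\chi'(t)|\le1/4$; a slowly decreasing function of $\log t$ has these properties. Define $h$ by $h(0)=0$ and
\begin{align*}
h'(z):=\begin{cases}Gz/z_1&(z\le z_1),\\G&(z_1\le z\le5z_1),\\G(z-4z_1)/z_1&(z\ge5z_1).\end{cases}
\end{align*}
For $\bt=(\bx,\bw)\in\R^3\times\R^n$, let $z$ be the third coordinate of $\bx$, and put
\begin{align*}
\Psi(\bx)&:=G\sum_{k=k_1}^K\chi\left(\frac{\|\bx-\bx_k\|}r\right)\langle\bd_k-\be_3,\bx-\bx_k\rangle,\\
\psi_i(\bt)&:=\zeta(z/z_1)\,\chi(\|\bw\|/\rho)\,\phi(w_i),\\
f_i(\bt)&:=h(z)+\Psi(\bx)-\psi_i(\bt).
\end{align*}
The initial point is $\bt_0=(\bx_0,\bm{0})$. We choose $\rho$ large first, and then $n$ large.

\emph{Values.} Outside the slab $2z_1\le z\le5z_1$, every $f_i$ equals $h\ge0$. In particular, all losses vanish at $z=0$. On the slab, $3\Delta/8\le h\le9\Delta/8$ and $|\Psi|,|\psi_i|\le\Delta/8$, so $0\le f_i\le3\Delta/2$. Also $f(\bt_0)=7\Delta/8$.

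\emph{Smoothness.} The gradients of $h$, $\Psi$, and $\psi_i$ have Lipschitz constants at most
\begin{align*}
\frac{64L}T,\qquad O\left(\frac Gr\right)=O\left(\frac LA\right),\qquad
\frac L2+O\left(\frac L{\sqrt T}\right)+o(1),
\end{align*}
respectively. The implied constants depend only on $\delta$, and $o(1)\to0$ as $\rho\to\infty$, uniformly in $n$. Since $T\ge A\ge C$, (A1) holds for large $C$ and $\rho$.

\emph{Variance.} All $\psi_i$ vanish for $\|\bw\|\ge\rho$. For $\|\bw\|\le\rho$, the gradient $\nabla\psi_i$ is $\zeta\chi\sigma_0$ times the unit vector of the coordinate $w_i$, plus a remainder of norm at most $M_0|w_i|$. Here $M_0$ does not depend on $n$. Hence
\begin{align*}
v(\bt)\le\sigma_0+\frac{M_0\rho}{\sqrt n},\qquad
\Big\|\frac1n\sum_i\nabla\psi_i(\bt)\Big\|\le\frac{\sigma_0+M_0\rho}{\sqrt n}.
\end{align*}
For large $n$, the first bound is at most $\bar\sigma$, which gives (A3), and the second is at most $\epsilon/4$.

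\emph{Gradient.} In $\mathbb{B}(\bx_k,r)$, the gradient of $h+\Psi$ is $G((1-\chi)\be_3+\chi\bd_k)$ plus a vector of norm at most $\sqrt2G/4$. Since $\bd_k\perp\be_3$, its norm is at least $G/\sqrt2-\sqrt2G/4=\sqrt2\epsilon$. Elsewhere on the slab, its norm is $G$. Thus $\|\nabla f\|>\epsilon$ on the whole slab.

The variance vanishes outside the slab, so the strong growth condition follows. On the slab, (A4) holds with $\mu=\epsilon^2/(3\Delta)$ because $f\le3\Delta/2$. Outside it, $h(z)\le zh'(z)$ and $|h'(z)|\ge G|z|/(5z_1)$ give $(h')^2\ge Gh/(5z_1)\ge2\mu h$.

\paragraph{Step 4: the run.}
Take $\rho$ so large that $\chi(\|\bw\|/\rho)=1$ whenever $\|\bw\|\le1+\sigma_0\sum_{k\le K}a_k$, where $a_k$ is the reference sequence. Take $n\ge(Kb)^2/p$. With probability at least $1-p$, no index is drawn twice in the first $K$ batches. On this event, we show by induction that the algorithm follows the reference trajectory.

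At step $k$, every $i\in B_k$ has $w_i=0$. Hence
\begin{align*}
\bg_k=\left(G\bd_k,\ -\frac{\sigma_0}b\mathbf{1}_{B_k}\right),\qquad\|\bg_k\|^2=G^2+\frac{\sigma_0^2}b.
\end{align*}
By Step 2, $\Psi$ vanishes at every reference iterate and every rejected reference point.

For $k<k_1$, the first trial rate is below $\beta$. It lowers $f_{B_k}$ by $a_kG^2+\phi(a_k\sigma_0/b)\ge a_k\|\bg_k\|^2$, so it is accepted. For $k\ge k_1$, each trial rate $\alpha\ge\alpha_k$ lowers $f_{B_k}$ by exactly $\phi(\alpha\sigma_0/b)$. The Armijo test is then (\ref{accept}), and the search returns $\alpha_k$.

All iterates up to step $K$ therefore lie in the slab, where $\|\nabla f\|>\epsilon$. They also satisfy $f(\bt_k)\ge h(3z_1)-\Delta/8=\Delta/2$. \qed

\subsection{Proof of Theorem \ref{thm:cbs}}\label{app:cbs}
(i) Theorem \ref{thm:lower} with $p=1/2$ gives $K(b)=\infty$ for $b\le\hat b/C$. For $b\ge C\hat b$, take $p=1/10$. Then $K(b)\le CT$ by Theorem \ref{thm:var} if $\sigma^2\le L\Delta$, and by Theorem \ref{thm:main} with $\Lambda=L$ otherwise.

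For the lower bound, we use the function of \cite{cdhs} in the form of \cite[Lemma 2]{acd}. For each $m\ge1$, there is a $152$--smooth function $\mathcal{F}$ on $\R^m$ with the following properties:
\begin{itemize}
\item $\mathcal{F}(\bm{0})-\inf\mathcal{F}\le12m$;
\item if $\bx$ is supported on the first $k$ coordinates, then $\nabla\mathcal{F}(\bx)$ is supported on the first $k+1$;
\item $\|\nabla\mathcal{F}(\bx)\|>1$ whenever $x_m=0$.
\end{itemize}
Take $m=\lfloor T/1824\rfloor$, $n=1$, $\bt_0=\bm{0}$, and
\begin{align*}
f(\bt)=\frac{152\epsilon^2}L\left\{\mathcal{F}\left(\frac{L\bt}{152\epsilon}\right)-\inf\mathcal{F}\right\}.
\end{align*}
This instance is admissible. Whatever the learning rates are, $\bt_k$ is supported on the first $k$ coordinates, so $\tau_\epsilon\ge m$. Since $T\ge A\ge C$, we obtain $K(b)\ge T/C$ for every $b$.

(ii) By (i), $N(b)\ge bT/C$ for all $b$, and $N(b)=\infty$ for $b\le\hat b/C$. Since $\hat b\ge1$, we also have $N(\lceil C\hat b\rceil)\asymp\hat bT$. Hence $N$ attains its minimum, and every minimizer satisfies $b^\star\asymp\hat b$ and $N(b^\star)\asymp\hat bT$. \qed

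\end{document}
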